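\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf 1}
\title{Placebo Extrapolation for Panel Data:\\ Hidden Dynamics, Sharp Thresholds, and Size-Based Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When regulation is assigned by a size threshold, past growth determines treatment. Overlap given the size history then fails, and parallel trends generally does too. We show how to recover the resulting bias from placebo comparisons that reapply the assignment rule at earlier dates. Apart from additive unit and time effects in the outcome, the no-reform data are assumed to follow a time-homogeneous latent Markov process with moment and drift bounds. The process may be nonlinear, nonstationary and unit-specific. Our main condition is \emph{overlap across dates}: the laws of the state $r$ and $r+1$ periods ahead share a fixed mass. With $T$ pre-reform periods and a fixed effect horizon, the worst-case identified set has width $e^{-\Theta(T)}$. For every $\bar M>1$, confounding at the reform date exceeds $\bar M$ times the largest placebo by at most $Ce^{-cT^{1/3}}$, and the exponent $1/3$ is sharp. With $N$ independent units and no covariates, uniform root-$N$ estimation is possible if and only if $T$ is at least of order $(\log N)^3$. With covariates, a double machine learning estimator is asymptotically normal under product-rate and nondegeneracy conditions once $T$ exceeds a multiple of $(\log N)^3$.
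\end{abstract}

\section{Introduction}\label{sec:intro}
Asset size determined which US banks received which regulatory relief in 2018. \citet{hms2026} study this reform with double/debiased machine learning (DML). Their overlap-weighted forest estimate for quarterly risk-weighted-asset growth falls from 0.0107 to 0.0015 when prior growth is added to the controls. They show that persistent growth differences would favour the first specification and transitory differences the second, and their pre-enactment comparisons do not decide between the two. Controlling for the classification variable itself removes all treatment variation. They also caution that calculations based on independent noise ignore serial dependence in bank growth.

The difficulty arises whenever eligibility depends on a variable that evolves together with the outcome. This paper asks what pre-reform data can establish in such a design when the dynamics are unknown and partly unobserved.

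A known assignment rule can be rerun. At every earlier date we can form the groups that the rule would have formed and compare their subsequent outcomes. In a stationary population these placebo comparisons equal the bias at the reform date. Size distributions drift and spread, however, so the placebo sequence need not be constant. We show that a simple condition on the latent dynamics makes the sequence so smooth that it can be extrapolated with very small error. We then determine how many periods this requires.

Selection on past outcomes is a long-standing concern for difference-in-differences (DiD) \citep{ashenfelter1985,ghanem2022}. Conditioning on lagged outcomes need not resolve it \citep{ding2019,zhang2026}. One literature responds by recovering or balancing latent heterogeneity \citep{hu2012,arkhangelsky2023,ishimaru2026}. This requires measurements that are informative about the latent variables, and the last two papers also require nondeterministic treatment. Those papers allow features that we exclude, such as selection on unobservables, so the models are not nested.

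A second literature restricts the path of the bias directly. \citet{jakobsen2022} reapply income classifications in pre-reform years and assume constant trend differentials. Theirs is the closest design to ours. For fixed groups, \citet{mora2019} assume polynomial differential trends, while \citet{rambachan2023} bound later violations of parallel trends in terms of earlier ones. We derive restrictions of these kinds from a dynamic model, together with their error terms.

There are three contributions. All concern a fixed effect horizon and the time-homogeneous latent Markov model of Section~\ref{sec:setup}, with overlap across dates and moment and drift bounds.

First, we determine what placebo comparisons establish. The worst-case identified set shrinks exponentially in $T$, without any need to identify the latent state or its transition law. Confounding at the reform date is at most $\bar M$ times the largest placebo, for any $\bar M>1$, up to a remainder whose worst case is $\exp\{-\Theta(T^{1/3})\}$.

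Second, we give an explicit estimator. It applies the overlap score of \citet{hms2026} at about $\log N$ quadratically spaced placebo dates. The combining weights have bounded absolute sum and do not depend on the model. Once $T$ exceeds a multiple of $(\log N)^3$, normal inference holds under nuisance rates of the usual DML form \citep{chernozhukov2018}.

Third, we show that this panel length is necessary. Without covariates and for $T\geq\log N$, the minimax error is, up to constant factors,
\[
N^{-1/2}\exp\Bigl\{\Theta\Bigl(\sqrt{(\log N)^3/T}\Bigr)\Bigr\}.
\]
The lower bound covers every estimator that uses the complete unit histories. The constant in the exponent is not determined.

The proofs draw on ideas from elsewhere. Overlap across dates is the hypothesis of the zero--two law \citep{ornstein1970}. Our quantitative version combines the decomposition of \citet{foguel1971} with a weighted norm in the manner of \citet{hairer2011}. Polynomials with square exponents and a high-order zero at one appear in \citet{bek1999}. The lower bound uses the outer function of Szeg\H{o}'s prediction theory. A cube-root exponent arises for a related reason in mean-based trace reconstruction and in population recovery \citep{borwein1997,nazarov2017,polyanskiy2017,de2019}.

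Section~\ref{sec:setup} states the model. Section~\ref{sec:placebo} gives the identification results, and Section~\ref{sec:estimation} treats estimation and inference. Section~\ref{sec:conclusion} concludes. All proofs are in the Supplement.

\section{Size-based regulation and the panel model}\label{sec:setup}
\subsection{Assignment, outcomes and the target}
We call the units banks and omit the bank index $i$ when possible. Dates $0,\ldots,T$ precede the reform. Fix an effect horizon $h\geq1$ and assume $T\geq h$. Let $G_t\in\{0,1\}$ be the group that the assignment rule selects at date $t$. An example is the indicator that log assets, deflated by an observed index, exceed a threshold. Actual exposure is $G_T$.

Let $Y^0_t$ be the outcome without the reform and $Z$ a possibly empty vector of baseline covariates. For each bank we observe
\[
Z,\qquad (G_t,Y_t)_{0\leq t\leq T},\qquad Y_{T+h}=Y^0_{T+h}+\delta .
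\]
The response $\delta$ is integrable and otherwise unrestricted in both groups. Write $H_t=Y_{t+h}-Y_t$ at the dates $t\in\mathcal T=\{0,\ldots,T-h\}\cup\{T\}$, where it is observed. Define
\[
p_t(Z)=\E[G_t\mid Z],\qquad \ell_t(Z)=\E[H_t\mid Z],\qquad J=\E[p_T(1-p_T)].
\]
The target is the overlap-weighted differential response
\begin{equation}
\tau=\frac{\E\bigl[p_T(1-p_T)\{\E[\delta\mid G_T=1,Z]-\E[\delta\mid G_T=0,Z]\}\bigr]}{J}
=\frac{\E[\Cov(G_T,\delta\mid Z)]}{J}.
\label{eq:target}
\end{equation}
With no covariates and an unaffected comparison group, $\tau$ is the average treatment effect on the treated. The observed comparisons are
\begin{equation}
b_t=\E[\Cov(G_t,H_t\mid Z)],\qquad t\in\mathcal T.
\label{eq:placebo}
\end{equation}
The ratio $b_T/J$ is the root of the overlap score in \citet{hms2026}, applied to the change $H_T$. For $t\leq T-h$, we call $b_t$ a \emph{placebo}. Its groups are formed afresh at date $t$.

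\subsection{Identifying assumptions}
\begin{assumption}[Time-homogeneous latent dynamics and no anticipation]\label{ass:markov}
There is a Markov chain $(\xi_t)_{t\geq0}$ on a standard Borel space, with time-invariant kernel $P$, such that
\[
Y^0_t=\alpha+\lambda_t(Z)+y(\xi_t),\qquad Z=z(\xi_0),
\]
and, for $t\leq T$, $Y_t=Y_t^0$ and $G_t=g(\xi_t)$. The functions $y,z,g$ are measurable. The bank effect $\alpha$ and the time effects $\lambda_t(\cdot)$ are arbitrary.
\end{assumption}

The state can contain size, lags, time-varying controls and any number of unobserved variables. Coordinates that never change represent bank types, so every bank may have its own transition law. Assumption~\ref{ass:markov} has little force by itself, because the state could also contain the calendar date. The next condition rules out such an exact clock. Total variation distance $d_{\mathrm{TV}}$ is normalised to lie in $[0,1]$.

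\begin{assumption}[Overlap across dates]\label{ass:overlap}
There are a measurable function $W\geq1$, an integer $r\geq1$ and constants $\rho\in(0,1)$, $w_0\geq1$, $\gamma\in(0,1/2]$ such that $PW\leq\rho W+(1-\rho)w_0$ and
\begin{equation}
d_{\mathrm{TV}}\{P^r(x,\cdot),P^{r+1}(x,\cdot)\}\leq1-\gamma
\qquad\text{whenever }W(x)\leq2w_0 .
\label{eq:overlap}
\end{equation}
\end{assumption}

Condition~\eqref{eq:overlap} says that someone who sees two states of a bank cannot always tell whether $r$ or $r+1$ periods separate them. With $W\equiv1$, this is the whole assumption. A nonconstant $W$ exempts extreme states from which the bank tends to return. The assumption does not require an invariant distribution, and the chain need not forget its initial state.

\begin{assumption}[Sampling and moments]\label{ass:sampling}
The $N$ banks are independent and identically distributed, and $|y|\leq W$. For a constant $B\geq16$, $\E[W(\xi_0)^2]\leq B$, $J\geq1/B$, and $\E[H_t^4]\leq B$ for every $t\in\mathcal T$.
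\end{assumption}

The bound on $J$ concerns only the baseline covariates. Without them, it says that neither group is negligible. Treatment remains deterministic given the state.

Let $\mathcal P_T$ contain all models satisfying Assumptions~\ref{ass:markov}--\ref{ass:sampling} with fixed $(h,r,\rho,w_0,\gamma,B)$. Positive constants $c,C,C_0,C_1$ depend only on these quantities and, where relevant, on the constants $\nu$ and $\bar M$ introduced below. The values of $c$ and $C$ may change between occurrences.

Define the \emph{confounding path}
\[
\kappa_t=\E\bigl[\Cov\{g(\xi_t),\,y(\xi_{t+h})-y(\xi_t)\mid Z\}\bigr],\qquad t\geq0 .
\]
Bank effects cancel in $H_t$, and time effects cancel in the conditional covariance. Hence
\begin{equation}
b_t=\kappa_t\quad(t\leq T-h),\qquad b_T=J\tau+\kappa_T .
\label{eq:decomp}
\end{equation}
Conditional parallel trends would set $\kappa_T=0$. We do not impose it.

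\subsection{Examples}
\begin{example}[Bank-specific growth dynamics]\label{ex:growth}
Let deflated log size follow $s_t=s_{t-1}+y_t$, and let the $U_t$ be independent standard normal shocks. Take the state to be the bank's type together with $(s_t,y_t)$, and let $W=1+|y_t|$. Assumption~\ref{ass:overlap} holds with $r=2$ in both of the following models.
\begin{enumerate}
\item[(a)] $y_t=\mu_i+\varrho_iy_{t-1}+\sigma_iU_t$, with $(\mu_i,\varrho_i,\sigma_i)$ in a compact subset of $\mathbb R\times(-1,1)\times(0,\infty)$.
\item[(b)] $y_t=f(\eta_i,s_{t-1})+\sigma(\eta_i,s_{t-1})U_t$, where $\eta_i$ is a latent vector, $f$ is bounded, and $\sigma$ is bounded above and away from zero.
\end{enumerate}
\end{example}

Model (a) contains both mechanisms discussed by \citet{hms2026}. Variation in $\mu_i$ gives persistent growth differences, and variation in $y_0$ gives transitory ones. Model (b) allows nonlinear and discontinuous feedback from size to growth. In both, initial conditions may depend on type in any way.

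\begin{example}[Flat pre-trends and a single placebo]\label{ex:flat}
Let $h=1$, with no covariates, bank effects or time effects. Let the $\varepsilon_t$ be independent fair signs. Independently, let $n_t$ count heads in $t$ tosses of a fair coin. Set $G_t=\ind\{\varepsilon_t=1\}$ and $Y^0_t=\varepsilon_{t-1}\cos(\phi n_t+\psi)$. Assumptions~\ref{ass:markov} and~\ref{ass:overlap} hold with $W\equiv1$, $r=2$ and $\gamma=1/2$, and $G_T$ is independent of the whole pre-reform outcome history. For $\phi=\psi=0$, the DiD bias $\kappa_T/J$ equals $2$. For $\phi=T^{-1/2}$ and a suitable $\psi$, subtracting the latest placebo leaves $|\kappa_T-\kappa_{T-1}|\geq cT^{-1/2}$.
\end{example}

Thus an event study with fixed groups can be exactly flat while DiD is biased, with or without lagged-outcome adjustment. Reapplying the rule exposes the bias. A single placebo can nevertheless require $T$ of order $N$ before its error reaches the sampling scale.

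\section{Placebo comparisons and causal interpretation}\label{sec:placebo}
\subsection{Smoothness of the confounding path}
Write $\Delta\kappa_t=\kappa_{t+1}-\kappa_t$. Overlap across dates controls differences of every order.

\begin{proposition}[Differences of all orders]\label{prop:smooth}
There is a constant $A$, depending only on $(r,\rho,w_0,\gamma)$, such that every model in $\mathcal P_T$ satisfies $\sup_t|\kappa_t|\leq C$, $|\tau|\leq C$ and
\begin{equation}
|\Delta^n\kappa_t|\leq C\bigl(2A\sqrt{n/t}\bigr)^{n}\qquad\text{for all }n,t\geq1 .
\label{eq:smooth}
\end{equation}
\end{proposition}

No smoothness of $g$, $y$ or the transition law is assumed. Informally, random variation in the speed at which banks evolve blurs the population path over about $\sqrt t$ dates.

\subsection{Extrapolation weights}
Fix an integer $\nu\geq1$. For $k\geq1$, define lags and weights
\begin{equation}
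x_j=h(1+\nu j^2),\qquad
\omega_j=\prod_{\substack{0\leq l<k\\ l\neq j}}\frac{x_l}{x_l-x_j},\qquad j=0,\ldots,k-1 .
\label{eq:weights}
\end{equation}
These Lagrange weights extrapolate polynomials of degree below $k$ from the lags $x_j$ to lag zero. For $h=\nu=1$ and $k=3$, the lags are $1,2,5$ and the weights are $5/2,-5/3,1/6$.

\begin{lemma}[Stable extrapolation]\label{lem:weights}
For every $k$, $\sum_j|\omega_j|\leq\cosh(\pi/\sqrt\nu)<12$.
\end{lemma}

Shorter panels call for repeating the correction. For $m\geq1$, define coefficients $q_j$ and an estimand by
\begin{equation}
Q_k(u)=1-\sum_{j<k}\omega_ju^{x_j},\qquad
Q_k(u)^m=\sum_{j\geq0}q_ju^j,\qquad
\tau_{k,m}=\frac1J\sum_jq_jb_{T-j}.
\label{eq:estimand}
\end{equation}
We have $q_0=1$, $q_j=0$ for $0<j<h$, and $\sum_j|q_j|\leq13^m$. Sums run over nonzero coefficients, so $\tau_{k,m}$ uses only observed comparisons when $T\geq mx_{k-1}$.

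\begin{theorem}[Bias after extrapolation]\label{thm:bias}
There is $C_0\geq2h\nu$ such that, for every model in $\mathcal P_T$ and all integers $k,m\geq1$ with $T\geq C_0mk^3$,
\[
|\tau_{k,m}-\tau|\leq C\Bigl(\frac{C_0\,mk^3}{T}\Bigr)^{km/2}.
\]
In particular, with $C_1=e^2C_0$, the bias is at most $Ce^{-km}$ whenever $T\geq C_1mk^3$.
\end{theorem}

The cube has a simple source. Extrapolation of order $k$ with the bounded weights~\eqref{eq:weights} uses a window of about $k^2$ dates. By~\eqref{eq:smooth}, a polynomial of that order approximates the confounding path over about $\sqrt{kT}$ dates. The first window fits inside the second when $T$ is of order $k^3$.

\subsection{What placebo comparisons establish}
Let $\mathcal D_T$ be the supremum of $|\tau-\tau'|$ over pairs of models in $\mathcal P_T$ with the same observed distribution. It is the worst-case width of the identified set.

\begin{theorem}[Identification and the placebo bound]\label{thm:ident}
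For every $T\geq h$, the class $\mathcal P_T$ has the following properties.

\emph{(i) Identified set.} $2^{-T-h}\leq\mathcal D_T\leq Ce^{-cT}$.

\emph{(ii) Relative magnitudes.} For every fixed $\bar M>1$,
\[
e^{-CT^{1/3}}\ \leq\ \sup_{\mathcal P_T}\Bigl\{|\kappa_T|-\bar M\max_{0\leq t\leq T-h}|b_t|\Bigr\}\ \leq\ Ce^{-cT^{1/3}} .
\]
\end{theorem}

Part (ii) gives a dynamic foundation for a restriction analogous to the relative-magnitudes bound of \citet{rambachan2023}. Any multiplier above one is valid up to the displayed remainder. Choosing a larger multiplier cannot improve the exponent $1/3$.

\begin{remark}[Two size bands]\label{rem:bands}
Suppose that the rule defines two disjoint bands with indicators $G_{1t}$ and $G_{0t}$, and that some banks lie in neither. Put $p_{gt}=\E[G_{gt}\mid Z]$, replace $J$ by $\E[p_{0T}p_{1T}]$, and replace $b_t$ by
\[
\E\bigl[p_{0t}\E(G_{1t}H_t\mid Z)-p_{1t}\E(G_{0t}H_t\mid Z)\bigr].
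\]
The target becomes the between-band response contrast with weight $p_{0T}p_{1T}$. Time effects again cancel, and the confounding path is again a combination of expected products of two conditional means. The proofs of Proposition~\ref{prop:smooth} and Theorem~\ref{thm:bias} therefore apply unchanged.
\end{remark}

\section{Estimation and inference}\label{sec:estimation}
\subsection{Conditions for the cross-fitted estimator}
Divide complete bank records, independently of the data, into a fixed number (at least two) of folds of nearly equal size. At each date used in~\eqref{eq:estimand}, fit $\widehat p_t\in[0,1]$ and $\widehat\ell_t$ on the other folds. With held-out residuals $\widehat V_{it}=G_{it}-\widehat p_t(Z_i)$ and $\widehat U_{it}=H_{it}-\widehat\ell_t(Z_i)$, set
\[
\widehat F_i=\sum_jq_j\widehat V_{i,T-j}\widehat U_{i,T-j},\qquad
\widehat J=\frac1N\sum_i\widehat V_{iT}^2,
\]
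\begin{equation}
\widehat\tau=\frac{1}{N\widehat J}\sum_i\widehat F_i,\qquad
\widehat\sigma^2=\frac1{N\widehat J^2}\sum_i\bigl(\widehat F_i-\widehat\tau\widehat V_{iT}^2\bigr)^2 .
\label{eq:estimator}
\end{equation}
Let $V_t$, $U_t$ and $F$ be the corresponding quantities at the true regressions, and put $\varphi=(F-\tau V_T^2)/J$. Let $r_p$ and $r_\ell$ be the largest root mean squared errors of $\widehat p_t$ and $\widehat\ell_t$ over the folds and dates used. These errors average over both the training sample and a fresh bank.

\begin{theorem}[Inference without parallel trends]\label{thm:inference}
Take $m=1$ and $k=\lceil\log N\rceil$. Consider any sequence of models in $\mathcal P_T$ with $N\to\infty$, $T\geq C_1k^3$ and $\liminf\Var(\varphi)>0$. If
\[
r_p+r_\ell=o(1),\qquad r_p(r_p+r_\ell)=o(N^{-1/2}),
\]
then $\Var(\varphi)\leq C$, $\widehat\sigma^2-\Var(\varphi)\to_p0$, and
\[
\sqrt N(\widehat\tau-\tau)/\widehat\sigma\ \Longrightarrow\ N(0,1).
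\]
\end{theorem}

The choice of $k$ and the weights requires no knowledge of the constants in Assumption~\ref{ass:overlap}. The learners see only baseline covariates, and the dynamics are never fitted. Because the weights have bounded absolute sum, the growing number of placebo regressions adds no logarithmic factor to the rate conditions or to the interval length.

\subsection{The number of pre-reform periods}
To isolate the cost of unknown dynamics, let $\mathcal P_T^\circ$ contain the models in $\mathcal P_T$ without covariates. Define
\[
\mathcal R_{N,T}=\inf_{\widetilde\tau}\sup_{\mathcal P_T^\circ}\E|\widetilde\tau-\tau|,\qquad
\Lambda=\min\Bigl\{\log N,\ \sqrt{(\log N)^3/T}\Bigr\}.
\]
The infimum is over all functions of the $N$ observed bank records.

\begin{theorem}[Minimax error and the root-$N$ threshold]\label{thm:minimax}
For all $N\geq8$ and $T\geq h$,
\begin{align}
cN^{-1/2}e^{c\Lambda}&\leq\mathcal R_{N,T}\leq CN^{-1/2}e^{C\Lambda},\label{eq:minimax}\\
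c\,2^{-T}&\leq\mathcal R_{N,T}\leq Ce^{-c\min\{T,\log N\}}.\label{eq:short}
\end{align}
Consequently, along a sequence $T=T_N$, $\sqrt N\,\mathcal R_{N,T}$ is bounded if and only if
\[
\liminf_{N\to\infty}\frac{T_N}{(\log N)^3}>0 .
\]
The lower bounds hold even with binary outcomes, fixed groups, no additive bank or time effects, and an unaffected comparison group.
\end{theorem}

There are three regimes. For $T\leq\log N$, the minimax error falls exponentially in $T$. When $T/\log N\to\infty$, it is $N^{-1/2+o(1)}$. It reaches order $N^{-1/2}$ when $T$ is of order $(\log N)^3$. In the least favourable models, each treated bank carries a hidden countdown. The distribution of countdowns is chosen so that its traces nearly cancel before the reform and emerge afterwards.

\subsection{Limits of the inference}
The sample must not be selected on size at the reform date, since placebo groups include banks that later move. Aggregate shocks may affect the outcome through $\lambda_t(Z)$, but aggregate shocks to the classification variable must be removed with an observed index. Anticipation, earlier size-specific reforms and a group-specific shock at the reform date violate the model. Assumption~\ref{ass:overlap} cannot simply be dropped: without it, $\mathcal D_T\geq1$ for every $T$ (Supplementary Section~\ref{app:lower}).

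The constants in the proofs are conservative, and we have not assessed finite-sample coverage. The data of \citet{hms2026} have twelve pre-reform quarters and are selected on 2018Q1 assets. We therefore draw no conclusion about their estimates. Our results indicate which additional data would help, namely a longer history of a sample that is not selected on terminal size.

\section{Conclusion}\label{sec:conclusion}
Under time-homogeneous latent dynamics with moment and drift bounds, overlap across dates can replace parallel trends and overlap given the history. The researcher then need not decide whether growth differences are persistent or transitory. Reapplying the assignment rule traces a smooth confounding path, and fixed weights extrapolate it to the reform date. At a fixed horizon, identification error is exponentially small in the length of the panel. Without covariates, order $(\log N)^3$ pre-reform periods are necessary and sufficient for uniform root-$N$ estimation. Exact exponential constants, growing horizons and unobserved aggregate shocks to size remain open.

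\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary material}\end{center}

\section{Overlap across dates and the confounding path}\label{app:smooth}
\subsection{A weighted zero--two bound}
Write $\|f\|=\sup_x|f(x)|/W(x)$, and use the same symbol for the induced operator norm.

\begin{lemma}\label{lem:zerotwo}
Under Assumption~\ref{ass:overlap}, $\|P^t\|\leq w_0$ and $\|P^t(I-P)\|\leq A/\sqrt{t+1}$ for all $t\geq0$, where $A$ depends only on $(r,\rho,w_0,\gamma)$.
\end{lemma}

\begin{proof}
Iterating the drift condition gives $P^tW\leq\rho^tW+(1-\rho^t)w_0$. Hence $\|P^t\|\leq w_0$. Put $\mathcal C=\{W\leq2w_0\}$ and $\rho'=(1+\rho)/2$. For $t\geq1$, the same inequality gives
\begin{equation}
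P^tW\leq2w_0\ \text{ on }\mathcal C,\qquad P^tW\leq\rho'W\ \text{ off }\mathcal C .
\label{eq:drift}
\end{equation}

\emph{Decomposition.} For $x\in\mathcal C$, the measure $P^r(x,\cdot)\wedge P^{r+1}(x,\cdot)$ has mass at least $\gamma$. Scale it down to mass $\gamma$ and call the result $K(x,\cdot)$. Set $K(x,\cdot)=0$ off $\mathcal C$. This defines a measurable kernel because the state space is standard Borel.

Let $\bar P=(I+P)/2$. We have $P^{r+1}\geq K$ and $P^{r+1}=P^rP\geq KP$. Thus $K'=P^{r+1}-K\bar P$ is a nonnegative kernel, and $K+K'$ is a Markov kernel. Define nonnegative kernels $S_{n,j}$ by $(uK+K')^n=\sum_ju^jS_{n,j}$ for scalar $u$. Since $\bar P$ commutes with $P$,
\[
P^{(r+1)(n+1)}=(K\bar P+K')P^{(r+1)n}=KP^{(r+1)n}\bar P+K'P^{(r+1)n}.
\]
By induction, $P^{(r+1)n}=\sum_jS_{n,j}\bar P^j$.

The coefficients of $\bar P^j(I-P)$, as a polynomial in $P$, are successive differences of Binomial$(j,1/2)$ probabilities. By unimodality their absolute sum is twice the largest probability, which is at most $2/\sqrt{j+1}$. Therefore, for $\|f\|\leq1$,
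\begin{equation}
|P^{(r+1)n}(I-P)f|\leq2w_0\sum_j(j+1)^{-1/2}S_{n,j}W .
\label{eq:words}
\end{equation}

\emph{Two bounds on the kernels.} By~\eqref{eq:drift}, $(K+K')W\leq P^rW+P^{r+1}W\leq4w_0$ on $\mathcal C$, and $(K+K')W\leq\rho'W$ off $\mathcal C$. So $(K+K')W\leq\rho'W+4w_0$ everywhere, and iteration gives
\[
\sum_jS_{n,j}W\leq\Bigl(1+\frac{4w_0}{1-\rho'}\Bigr)W .
\]
Next put $w_1=16w_0/\gamma$ and $\widetilde W=W+w_1$. On $\mathcal C$,
\[
(K/2+K')\widetilde W\leq4w_0+(1-\gamma/2)w_1\leq(1-\gamma/4)\widetilde W .
\]
Off $\mathcal C$, the left side is at most $\rho'W+w_1\leq\{(\rho'+w_1)/(1+w_1)\}\widetilde W$, because $W\geq1$. Let $\eta<1$ be the larger of the two factors. Then
\[
\sum_j2^{-j}S_{n,j}W\leq(1+w_1)\eta^nW .
\]

\emph{Conclusion.} Choose $\epsilon>0$ with $2^\epsilon\eta<1$. For $n\geq1$ and all $j\geq0$, we have $(j+1)^{-1/2}\leq(\epsilon n)^{-1/2}+2^{\epsilon n-j}$. Inserting this in~\eqref{eq:words} gives $\|P^{(r+1)n}(I-P)\|\leq Cn^{-1/2}$. For general $t>r$, take $n=\lfloor t/(r+1)\rfloor$ and bound the remaining power of $P$ by $w_0$. For $t\leq r$, use $\|P^t(I-P)\|\leq2w_0$.
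\end{proof}

\subsection{Proof of Proposition~\ref{prop:smooth}}
Fix $n,t\geq1$, and put $\epsilon=A\sqrt{n/t}$ and $v=\lfloor t/n\rfloor$. For $0\leq l\leq n$ and $t'\geq t$,
\[
P^{t'}(P-I)^l=P^{t'-vl}\{P^v(P-I)\}^l .
\]
Since $v+1\geq t/n$, Lemma~\ref{lem:zerotwo} bounds the norm of this operator by $w_0\epsilon^l$.

For $\|f\|<\infty$, let $u_t(f)=\E[f(\xi_t)\mid Z]$. Because $Z$ is a function of $\xi_0$, $u_t(f)=\E[P^tf(\xi_0)\mid Z]$. With $\bar W=\E[W(\xi_0)\mid Z]\geq1$, we obtain
\begin{equation}
|\Delta^lu_{t'}(f)|\leq w_0\|f\|\,\bar W\epsilon^l\qquad(0\leq l\leq n,\ t'\geq t).
\label{eq:udiff}
\end{equation}
Put $d=P^hy-y$. Then $\|g\|\leq1$ and $\|gd\|\leq\|d\|\leq w_0+1$. The Markov property gives
\[
\kappa_t=\E[u_t(gd)]-\E[u_t(g)\,u_t(d)].
\]
The discrete Leibniz rule and~\eqref{eq:udiff} give
\[
|\Delta^n\{u_t(g)u_t(d)\}|
=\Bigl|\sum_{l=0}^n\binom nl\Delta^lu_t(g)\,\Delta^{n-l}u_{t+l}(d)\Bigr|
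\leq C\bar W^2(2\epsilon)^n .
\]
The term $u_t(gd)$ is covered directly by~\eqref{eq:udiff}. Since $\E[\bar W^2]\leq B$, this proves~\eqref{eq:smooth}. The bound $|u_t(f)|\leq w_0\|f\|\bar W$ gives $|\kappa_t|\leq C$. Finally, \eqref{eq:decomp} and Assumption~\ref{ass:sampling} give $|\tau|\leq B(|b_T|+|\kappa_T|)\leq C$. \qed

\subsection{Calculations for Examples~\ref{ex:growth} and~\ref{ex:flat}}
In Example~\ref{ex:growth}(a), $PW\leq\bar\varrho W+C$, where $\bar\varrho<1$ bounds $|\varrho_i|$. In (b), $PW\leq C$. The drift condition follows in both cases.

In (a), the laws of $(s_2-s_0,y_2)$ and $(s_3-s_0,y_3)$ are nondegenerate bivariate normal. Their parameters depend continuously on the type and $y_0$, and not on $s_0$. The type and $y_0$ range over a compact set when $W\leq2w_0$. Both densities are therefore uniformly bounded below on the unit square, which gives~\eqref{eq:overlap}.

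In (b), the densities of $s_1$ and $s_2$ are uniformly bounded below on $[s_0-1,s_0+1]$. The next state depends on the current one only through type and size. One further transition therefore gives~\eqref{eq:overlap} with $r=2$.

In Example~\ref{ex:flat}, take $\xi_t=(\varepsilon_t,\varepsilon_{t-1},n_t)$. After two or three steps, the signs are uniform and independent of the counter. The Binomial$(2,1/2)$ and Binomial$(3,1/2)$ laws share mass $3/4$, which verifies~\eqref{eq:overlap}. Outcomes through date $T$ do not involve $\varepsilon_T$. With $\zeta=(1+e^{i\phi})/2$, we have $J=1/4$ and $\kappa_t=\tfrac12\operatorname{Re}(e^{i\psi}\zeta^{t+1})$. This equals $1/2$ when $\phi=\psi=0$. For a suitable $\psi$,
\[
|\kappa_T-\kappa_{T-1}|=\tfrac12\cos^T(\phi/2)\sin(\phi/2),
\]
which is at least $cT^{-1/2}$ when $\phi=T^{-1/2}$.

\section{Extrapolation weights and bias}\label{app:bias}
\subsection{Proof of Lemma~\ref{lem:weights}}
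Put $s=\nu^{-1/2}$ and $n=k-1$, so that $\omega_j=\prod_{l\neq j}(s^2+l^2)/(l^2-j^2)$. The product $\prod_{l\neq j}|l^2-j^2|$ equals $(n!)^2$ for $j=0$. For $j\geq1$, it equals $(n-j)!\,(n+j)!/2\geq(n!)^2/2$. Euler's product formula gives
\[
\prod_{l=0}^n(s^2+l^2)=s^2(n!)^2\prod_{l=1}^n\Bigl(1+\frac{s^2}{l^2}\Bigr)\leq(n!)^2\,\frac{s\sinh(\pi s)}{\pi}.
\]
Consequently,
\[
\sum_j|\omega_j|\leq\frac{s\sinh(\pi s)}\pi\sum_{j\in\mathbb Z}\frac1{s^2+j^2}
=\frac{s\sinh(\pi s)}\pi\cdot\frac{\pi\coth(\pi s)}{s}=\cosh(\pi s).
\]
Finally, $\cosh\pi<12$. \qed

\subsection{Proof of Theorem~\ref{thm:bias}}
For an integer $x\geq0$, Taylor expansion at one gives
\[
u^x=\sum_{l<k}\binom xl(u-1)^l+(u-1)^kR_x(u),\qquad R_x(1)=\binom xk .
\]
The polynomial $R_x$ results from applying the map $f\mapsto\{f(u)-f(1)\}/(u-1)$ to $u^x$ a total of $k$ times. This map sends $u^v$ to $1+\cdots+u^{v-1}$. Hence $R_x$ has nonnegative coefficients, and they sum to $\binom xk$.

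For $l<k$, $\binom xl$ is a polynomial in $x$ of degree below $k$, so $\sum_j\omega_j\binom{x_j}l=\binom0l$. It follows that $Q_k(u)=(1-u)^k\Psi(u)$ with $\Psi=\pm\sum_j\omega_jR_{x_j}$. Since $x_j\leq h\nu k^2$ and $\binom xk\leq(ex/k)^k$, Lemma~\ref{lem:weights} bounds the absolute sum of the coefficients of $\Psi$ by $12(eh\nu k)^k$.

Let $\mathsf L$ be the lag operator. By~\eqref{eq:decomp} and~\eqref{eq:estimand},
\begin{equation}
J(\tau_{k,m}-\tau)=\sum_jq_j\kappa_{T-j}=\Psi(\mathsf L)^m(1-\mathsf L)^{km}\kappa_T .
\label{eq:filter}
\end{equation}
Set $C_0=\max\{2h\nu,\,8(12eh\nu A)^2\}$. If $T\geq C_0mk^3$, then $Q_k^m$ has degree at most $T/2$. The right side of~\eqref{eq:filter} is thus a combination of differences $\Delta^{km}\kappa_t$ with $t\geq T/2$. Its coefficients have absolute sum at most $(12eh\nu k)^{km}$. Proposition~\ref{prop:smooth} bounds its absolute value by
\[
C\Bigl(12eh\nu k\cdot2A\sqrt{2km/T}\Bigr)^{km}\leq C\,(C_0mk^3/T)^{km/2}.
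\]
Dividing by $J\geq1/B$ completes the proof. \qed

\section{Least favourable dynamics}\label{app:lower}
\subsection{A hidden countdown}
Put $T'=T+h$, so that $T'\leq2T$. We associate a model with each $\beta\in\mathbb R^{T'}$ satisfying $\sum_j|\beta_j|\leq1$. There are no covariates and no additive bank or time effects. The state consists of a permanent group $G$, a permanent sign, a counter in $\{-1,0,1,\ldots\}$ and the current outcome in $\{-1,1\}$.

A positive counter falls by one with probability $1/2$ and otherwise stays put. A counter at $0$ or $-1$ moves to $-1$. The outcome equals the permanent sign when the counter is $0$, and is a fresh fair sign otherwise.

Each group has probability $1/2$. A treated bank starts with counter $j$ and sign $\operatorname{sgn}\beta_j$ with probability $|\beta_j|$. The remaining treated banks and all comparison banks start at $-1$. Comparison banks have $\delta=0$. The observed post-reform outcome of a treated bank is an independent fair sign, which defines its response $\delta$.

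The one-step and two-step laws of the counter share mass $3/4$ from a counter of at least two. They share mass $1/2$ from counter one, and coincide from the other counters. Given the new counter, the outcome has the same law in both cases. So~\eqref{eq:overlap} holds with $W\equiv1$, $r=1$ and $\gamma=1/2$. It then holds for every $r$, because $P$ contracts total variation. Also $J=1/4$ and $|H_t|\leq2$. Hence the model belongs to $\mathcal P_T^\circ$.

A counter started at $j$ is at zero at date $t\geq1$ with probability $\binom{t-1}{j-1}2^{-t}$. Thus $a_t=\E[Y_t^0\mid G=1]$ satisfies $a_0=0$ and
\begin{equation}
a_t=\sum_j\beta_j\binom{t-1}{j-1}2^{-t}\quad(t\geq1),\qquad
\tau=-a_{T'},\qquad \kappa_t=\tfrac14(a_{t+h}-a_t).
\label{eq:means}
\end{equation}
Each counter visits zero at most once. Conditional on a visit at date $t\leq T$ and sign $\sigma$, the observed outcomes have density $1+\sigma Y_t$ relative to independent fair signs. Without such a visit, the density is one. The likelihood ratio of one complete observed record, relative to $\beta=0$, is therefore
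\begin{equation}
1+G\sum_{t=1}^Ta_tY_t,\qquad\text{with }\chi^2\text{ divergence }\tfrac12\sum_{t=1}^Ta_t^2 .
\label{eq:lr}
\end{equation}

If the counter instead falls with certainty and all treated banks start at $T'$ with a positive sign, the observed law equals that of $\beta=0$ while $\tau=-1$. This shows that $\mathcal D_T\geq1$ when Assumption~\ref{ass:overlap} is dropped.

\subsection{A trend that is hidden before the reform}
\begin{lemma}\label{lem:hidden}
Let $L>0$ satisfy $T'\leq e^{2L}$, and put $\theta=\min\{1,\sqrt{L/T'}\}$. There is $\beta$ with $\sum_j|\beta_j|\leq1$ such that
\[
\sum_{t<T'}a_t^2\leq e^{-8L},\qquad a_{T'}=2e^{-4L}\sinh(L\theta/\pi).
\]
\end{lemma}

\begin{proof}
On the open unit disc, define
\[
D(u)=\exp\Bigl\{\frac L{2\pi}\int_{-\theta}^{\theta}\frac{e^{i\phi}+u}{e^{i\phi}-u}\,d\phi\Bigr\}.
\]
The function $\log|D|$ is the Poisson integral of $L\ind\{|\phi|\leq\theta\}$. Hence $1\leq|D|\leq e^L$, and both $D$ and $1/D$ are bounded analytic functions. The boundary modulus of $D$ is $e^L$ for $|\phi|<\theta$ and $1$ for $\theta<|\phi|\leq\pi$. Also $D(0)=e^{L\theta/\pi}$. The Taylor coefficients of $D$ are real because the arc is symmetric.

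On the circle, let $f(\phi)=D(e^{i\phi})-1/\overline{D(e^{i\phi})}$. Since $f=D(1-|D|^{-2})$, it vanishes off the arc and satisfies $|f|\leq e^L$. Also $f(-\phi)=\overline{f(\phi)}$. Write $\widehat f(n)=(2\pi)^{-1}\int f(\phi)e^{-in\phi}d\phi$. The Fourier coefficients of $D$ with negative index vanish, and $|1/D|\leq1$. The mean value property and Parseval's identity therefore give
\begin{equation}
\widehat f(0)=D(0)-1/D(0)=2\sinh(L\theta/\pi),\qquad \sum_{n<0}|\widehat f(n)|^2\leq1 .
\label{eq:fourier}
\end{equation}

Define the real numbers
\[
\beta_j=\frac{e^{-4L}}{\pi}\int_{-\theta}^\theta f(\phi)\,e^{i(T'-1)\phi}(2e^{-i\phi}-1)^{j-1}d\phi,\qquad j=1,\ldots,T'.
\]
We have $|2e^{-i\phi}-1|^2=5-4\cos\phi\leq e^{2\phi^2}$ and $2\theta/\pi\leq1$. Thus $|\beta_j|\leq e^{-4L}e^Le^{T'\theta^2}\leq e^{-2L}$, and $\sum_j|\beta_j|\leq1$. For $1\leq t\leq T'$, the binomial theorem gives
\[
\sum_j\binom{t-1}{j-1}2^{-t}(2e^{-i\phi}-1)^{j-1}=\tfrac12e^{-i(t-1)\phi}.
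\]
By~\eqref{eq:means}, $a_t=e^{-4L}\widehat f(t-T')$. The claims now follow from~\eqref{eq:fourier}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}
For $T<C_1$, both upper bounds follow from the boundedness of $\tau$ and $\kappa_T$. In proving them we may therefore assume $T\geq C_1$.

\emph{Part (i).} Models with the same observed distribution have the same $\tau_{k,m}$. Theorem~\ref{thm:bias} with $\nu=k=1$ and $m=\lfloor T/C_1\rfloor$ gives the upper bound. For the lower bound, compare $\beta=0$ with the vector whose only nonzero entry is $\beta_{T'}=1$. The latter has $a_t=0$ for $t<T'$ and $a_{T'}=2^{-T'}$. By~\eqref{eq:means} and~\eqref{eq:lr}, the observed laws coincide and the targets differ by $2^{-T-h}$.

\emph{Part (ii).} Choose $\nu$ with $\cosh(\pi/\sqrt\nu)\leq\bar M$. Take $m=1$ and $k=\lfloor(T/C_1)^{1/3}\rfloor$. Equation~\eqref{eq:filter} and Theorem~\ref{thm:bias} give
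\[
\Bigl|\kappa_T-\sum_j\omega_jb_{T-x_j}\Bigr|\leq Ce^{-k}.
\]
Lemma~\ref{lem:weights} then yields the upper bound.

For the lower bound, apply Lemma~\ref{lem:hidden} with $L=C'T^{1/3}$, where $C'\geq2$. Its condition holds because $e^{2L}\geq(2L)^3/6\geq2T$. Moreover, $L\theta=\min\{L,L^{3/2}/\sqrt{T'}\}\geq C'$. By~\eqref{eq:means}, every placebo satisfies $|b_t|\leq e^{-4L}/2$, while
\[
\kappa_T\geq\tfrac14e^{-4L}\{2\sinh(C'/\pi)-1\}.
\]
If $C'$ is large enough in terms of $\bar M$, then $|\kappa_T|-\bar M\max_{t\leq T-h}|b_t|\geq e^{-4C'T^{1/3}}$. \qed

\section{Estimation and inference}\label{app:estimation}
\subsection{Proof of Theorem~\ref{thm:inference}}
Write $\mathbb P_N$ for the average over banks. At a date $t$ used by the estimator, put $e_p=\widehat p_t-p_t$ and $e_\ell=\widehat\ell_t-\ell_t$. For a held-out bank,
\[
\widehat V_t\widehat U_t-V_tU_t=-e_pU_t-\widehat V_te_\ell .
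\]
Because $\E[V_t\mid Z]=\E[U_t\mid Z]=0$, the mean of this difference given the training sample is $\E[e_pe_\ell\mid\text{training}]$. Its expected absolute value is at most $r_pr_\ell$.

We have $|e_p|\leq1$, $|\widehat V_t|\leq1$ and $\E[U_t^4]\leq16B$. Cauchy--Schwarz gives $\E[e_p^2U_t^2]\leq Cr_p$. The difference therefore has $L^2$ norm at most $\epsilon_N=C(\sqrt{r_p}+r_\ell)=o(1)$. Banks within a fold are independent given its training sample. Adding over the fixed number of folds yields
\[
\E\bigl|\mathbb P_N(\widehat V_t\widehat U_t-V_tU_t)\bigr|\leq r_pr_\ell+C\epsilon_NN^{-1/2},
\]
uniformly over the dates used. Since $\sum_j|q_j|\leq13$, the triangle inequality gives
\begin{equation}
\E|\mathbb P_N(\widehat F-F)|=o(N^{-1/2}),\qquad \E[\mathbb P_N(\widehat F-F)^2]=o(1).
\label{eq:Fhat}
\end{equation}
Similarly, $\widehat V_T^2-V_T^2$ has conditional mean $\E[e_p^2\mid\text{training}]$ and absolute value at most $2|e_p|$. Both statements in~\eqref{eq:Fhat} thus hold for $\widehat V_T^2-V_T^2$ as well. In particular, $\widehat J-J\to_p0$. As $|\tau|\leq C$,
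\[
\widehat J(\widehat\tau-\tau)=\mathbb P_N(\widehat F-\tau\widehat V_T^2)=J\,\mathbb P_N\varphi+o_p(N^{-1/2}).
\]

By Theorem~\ref{thm:bias}, $|\E\varphi|=|\tau_{k,1}-\tau|\leq Ce^{-k}\leq C/N$. Minkowski's inequality gives $\E[\varphi^4]\leq C$. The variance of $\varphi$ is bounded away from zero, so Lyapunov's theorem gives $\sqrt N(\widehat\tau-\tau)/\sqrt{\Var(\varphi)}\Longrightarrow N(0,1)$.

Finally, put $\widehat\varphi=(\widehat F-\widehat\tau\widehat V_T^2)/\widehat J$. The mean-square bounds above and the consistency of $\widehat\tau$ and $\widehat J$ give $\mathbb P_N(\widehat\varphi-\varphi)^2\to_p0$. The fourth-moment bound gives $\mathbb P_N\varphi^2-\Var(\varphi)\to_p0$. Hence $\widehat\sigma^2-\Var(\varphi)\to_p0$, and Slutsky's lemma completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bounds.}
Take $\nu=1$. Let $\widetilde b_t$ be the sample covariance of $G_t$ and $H_t$. Let $\widetilde J$ be the larger of $1/B$ and the sample variance of $G_T$. Assumption~\ref{ass:sampling} gives $\E|\widetilde b_t-b_t|+\E|\widetilde J-J|\leq CN^{-1/2}$. For $\widetilde\tau=\sum_jq_j\widetilde b_{T-j}/\widetilde J$,
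\[
|\widetilde\tau-\tau|\leq B\Bigl\{\sum_j|q_j|\,|\widetilde b_{T-j}-b_{T-j}|+J|\tau_{k,m}-\tau|+|\tau|\,|\widetilde J-J|\Bigr\}.
\]
Theorem~\ref{thm:bias} then gives
\begin{equation}
\mathcal R_{N,T}\leq C\bigl(13^mN^{-1/2}+e^{-km}\bigr)\qquad\text{whenever }T\geq C_1mk^3 .
\label{eq:tradeoff}
\end{equation}
The estimator zero gives $\mathcal R_{N,T}\leq C$, so~\eqref{eq:tradeoff} also holds for $m=0$.

For~\eqref{eq:short}, take $k=1$ and $m=\lfloor\min\{T/C_1,(\log N)/8\}\rfloor$. Then $13^mN^{-1/2}\leq13^me^{-4m}\leq e^{-m}$, as required.

For~\eqref{eq:minimax}, put $x=\{8C_1(\log N)^3/T\}^{1/2}$ and $m=\lceil x\rceil$. If $m>\log N$, then $x\geq(\log N)/2$, so $\Lambda\geq c\log N$ and the bound follows from $\mathcal R_{N,T}\leq C$. Otherwise take $k=\lceil(\log N)/m\rceil\leq2(\log N)/m$. Then
\[
C_1mk^3\leq8C_1(\log N)^3/m^2\leq T,\qquad km\geq\log N,\qquad m\leq1+\sqrt{8C_1}\,\Lambda .
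\]
The last inequality uses $x\leq\log N$, which implies $\Lambda=\sqrt{(\log N)^3/T}$. Substituting in~\eqref{eq:tradeoff} gives the bound.

\paragraph{Lower bounds.}
Suppose two models have one-bank $\chi^2$ divergence at most $1/(2N)$. Their $N$-bank laws are then within total variation $\tfrac12\sqrt{e^{1/2}-1}<\tfrac12$. Integrating $|\widetilde\tau-\tau|+|\widetilde\tau-\tau'|\geq|\tau-\tau'|$ against the minimum of the two laws gives
\begin{equation}
\mathcal R_{N,T}\geq|\tau-\tau'|/4 .
\label{eq:lecam}
\end{equation}
The observationally equivalent pair in Theorem~\ref{thm:ident}(i) gives the lower bound in~\eqref{eq:short}.

Next take $\beta=0$, and let the treated post-reform sign have mean either $0$ or $N^{-1/2}$. The divergence is $1/(2N)$, so $\mathcal R_{N,T}\geq N^{-1/2}/4$. If $T'>N^{1/4}$, then $\Lambda$ is bounded by an absolute constant, and this already proves the lower bound in~\eqref{eq:minimax}.

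If $T'\leq N^{1/4}$, apply Lemma~\ref{lem:hidden} with $L=(\log N)/8$ and compare its model with $\beta=0$. By~\eqref{eq:lr}, the divergence is at most $e^{-8L}/2=1/(2N)$. Since $T'\leq2T$, we have $L\theta\geq\Lambda/32$. Equations~\eqref{eq:means} and~\eqref{eq:lecam} give
\[
\mathcal R_{N,T}\geq\tfrac12N^{-1/2}\sinh\{\Lambda/(32\pi)\}.
\]
Combining this with $\mathcal R_{N,T}\geq N^{-1/2}/4$ and $\max\{1,\sinh u\}\geq e^u/3$ for $u\geq0$ proves the lower bound in~\eqref{eq:minimax}. Every model used has the additional properties listed in the theorem.

Finally, $\Lambda$ is bounded along a sequence exactly when $\liminf T_N/(\log N)^3>0$. The threshold statement follows from~\eqref{eq:minimax}. \qed

\end{document}
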